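# A sharp threshold for stable one-sequence inertial algorithms for Hammerstein equations with angle-bounded kernel and cocoercive nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the equation $u+KFu=h$ in a real Banach space, where $K$ is linear and angle-bounded with angle $\alpha\in(0,\pi/2)$, $F$ is $1/L$-cocoercive, and $L\langle Kv,v\rangle\le\kappa\|v\|^2$. We study one-sequence algorithms that evaluate only the composition $KF$ and have $m$ inertial terms with prescribed, nondegenerate parameters. Their threshold is
$$\kappa_m(\alpha)=\cot^{2m+2}(\alpha/2)-1 .$$
If $\kappa<\kappa_m(\alpha)$, an algorithm with constant parameters converges linearly in every Banach space, and its iterates are uniformly Lipschitz in $h$. If $\kappa\ge\kappa_m(\alpha)$, every choice of constant parameters fails on a linear equation in the plane. If $\kappa>\kappa_m(\alpha)$, every choice of variable parameters either fails on such an equation or has unbounded Lipschitz constants on an equation in $\ell_2$. Applications are given to monotone Lipschitz maps $F$ and to a sharp norm bound for real triangular matrices with numerical range in a sector.

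**MSC:** 47H30; 47J25; 47H05; 15A60

**Keywords:** Hammerstein equation; Inertial algorithm; Angle-bounded map; Lower bound; Stability

## 1 Introduction

Let $E$ be a real Banach space with dual $E^*$. A map $F:E\to E^*$ is *monotone* if $\langle u-u',Fu-Fu'\rangle\ge0$ for all $u,u'$. It is *$1/L$-cocoercive* if this pairing is at least $L^{-1}\|Fu-Fu'\|^2$. A bounded linear monotone map $K:E^*\to E$ is *angle-bounded with angle* $\alpha\in(0,\pi/2)$ if
$$|\langle Kv,v'\rangle-\langle Kv',v\rangle|\le2\tan\alpha\,[v][v'],\qquad [v]:=\langle Kv,v\rangle^{1/2}. \tag{1.1}$$
This notion goes back to the work of Amann [1] and Browder and Gupta [3] on the unique solvability of the Hammerstein equation
$$u+KFu=h. \tag{1.2}$$

Iterative solution of (1.2) is difficult because $I+KF$ need not be monotone, even in the plane. Chidume and Zegeye [5] overcame this by passing to a product space. For later algorithms of this kind see [2, 10], and for a resolvent approach to compositions see [13].

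Chidume, Adamu and Nnakwe [4] proposed the following inertial scheme for a maximal monotone map $A$ on a uniformly convex and uniformly smooth space with duality map $J$:
$$w_n=z_n+\beta_n(z_n-z_{n-1}),\qquad z_{n+1}=J^{-1}(Jw_n-\lambda_nAw_n-\lambda_n\theta_nJw_n). \tag{1.3}$$
For (1.2) with $h=0$ they take $A[u,v]=[Fu-v,Kv+u]$ on $E\times E^*$. The resulting algorithm needs an auxiliary sequence in $E^*$, the maps $J$ and $J^{-1}$, and geometric assumptions on $E$.

We ask how far inertia can replace these three ingredients. Starting from $z_0=\dots=z_{-m}=0$, consider
$$\begin{cases}w_n=z_n+\sum_{j=1}^m\beta_{n,j}(z_{n-j+1}-z_{n-j}),\\[2pt] z_{n+1}=z_n+\sum_{j=1}^m\gamma_{n,j}(z_{n-j+1}-z_{n-j})-\lambda_n(w_n+KFw_n-h)-\lambda_n\theta_nw_n.\end{cases} \tag{1.4}$$
The parameters are real numbers prescribed in advance. We assume throughout that they are *nondegenerate*, that is, $\lambda_n\ne0$ and $\beta_{n,1}\ne-1$. Their signs and sizes are otherwise free. In a Hilbert space, (1.3) applied directly to $Au=u+KFu-h$ is the case $m=1$, $\beta_{n,1}=\gamma_{n,1}=\beta_n$.

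Let $\mathcal H(\alpha,\kappa)$ be the class of triples $(E,K,F)$ in which $K$ satisfies (1.1) and, for some $L>0$, the map $F$ is $1/L$-cocoercive and $L[v]^2\le\kappa\|v\|^2$ for all $v$. The last condition holds if $L\|K\|\le\kappa$.

We say that (1.4) *solves* a triple if, for every $h$, the sequence $w_n=w_n(h)$ converges strongly to a solution of (1.2). It is *stable* on the triple if the maps $h\mapsto w_n(h)$ have a common Lipschitz constant. For linear $F$, stability follows from convergence by the uniform boundedness principle. Put
$$\Lambda:=\cot^2\frac\alpha2=\frac{1+\cos\alpha}{1-\cos\alpha},\qquad \kappa_m(\alpha):=\Lambda^{m+1}-1 .$$

In this paper, we prove that some algorithm (1.4) solves all of $\mathcal H(\alpha,\kappa)$ stably if $\kappa<\kappa_m(\alpha)$, and that none does if $\kappa>\kappa_m(\alpha)$. For constant parameters, the negative result needs no stability assumption and includes the case of equality. The negative results concern (1.4). They do not apply to the product space algorithm of [4], but they measure what is lost when its auxiliary sequence is removed.

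Several of our tools are borrowed:

- The description of stationary multistep methods by rational functions is classical (see Niethammer and Varga [11]).
- Our convergence proof is a circle criterion argument in the sense of Zames [16], a technique applied to algorithms by Lessard et al. [8]. Geometrically spaced filters as in Lemma 3.1 are common in fractional control [12].
- The lower bounds use the storage functions of Willems [15] and the S-procedure (cf. Megretski and Treil [9]).

Time-varying and time-invariant controllers have also been compared before, without a bound on their order (see Khargonekar et al. [7]). The new point here is the exact dependence on the order, which comes from a sign change argument in Lemma 3.3. The threshold for $m=0$ is elementary. To our knowledge, it has not been determined for any $m\ge1$.

## 2 Preliminaries

Let $K$ satisfy (1.1), and put $c_\alpha=1+\tan\alpha$. The Cauchy–Schwarz inequality for the symmetric part of $K$ gives
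$$|\langle Kv,v'\rangle|\le c_\alpha[v][v'],\qquad [v]\le\|K\|^{1/2}\|v\|,\qquad\|Kv\|\le c_\alpha\|K\|^{1/2}[v]. \tag{2.1}$$

For a sequence $y=(y_n)_{n\ge0}$ write $\hat y(\zeta)=\sum y_n\zeta^n$. For a power series $\varphi=\sum\varphi_j\zeta^j$, let $\varphi*y$ be the sequence with generating function $\varphi\hat y$. Given $\rho>1$, put
$$\|y\|_N^2=\sum_{n\le N}\rho^{2n}\|y_n\|^2,\qquad[y]_N^2=\sum_{n\le N}\rho^{2n}[y_n]^2 .$$
Finally, let $\chi(z)=\operatorname{Re}z-\tan\alpha\,|\operatorname{Im}z|$. This function is $\sec\alpha$-Lipschitz on $\mathbb C$.

**Lemma 2.1** (Kirszbraun–Valentine [14]) *A nonexpansive map from a subset of a real Hilbert space into that space has a nonexpansive extension to the whole space.*

**Lemma 2.2** *Let $\varphi$ have real coefficients and be holomorphic near $\{|\zeta|\le\rho\}$, and let $y$ be a sequence in $E^*$. Then $[\varphi*y]_N\le\max_{|\zeta|=\rho}|\varphi|\,[y]_N$. If $\chi(\varphi)\ge\delta$ on $|\zeta|=\rho$, then*
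$$\sum_{n\le N}\rho^{2n}\langle K(\varphi*y)_n,y_n\rangle\ge\delta[y]_N^2 .$$

*Proof* We may assume that $y_n=0$ for $n>N$. Extend $\langle Kv,v'\rangle$ to a sesquilinear form $B$ on the complexification of $E^*$. For $v=a+ib$ we have $\operatorname{Re}B(v,v)=[a]^2+[b]^2$, and (1.1) gives $|\operatorname{Im}B(v,v)|\le\tan\alpha\operatorname{Re}B(v,v)$.

Take means over the circle $|\zeta|=\rho$. By Parseval's identity, $[y]_N^2$ is the mean of $\operatorname{Re}B(\hat y,\hat y)$, and $[\varphi*y]_N^2$ is at most the mean of $|\varphi|^2\operatorname{Re}B(\hat y,\hat y)$. The displayed sum is the mean of $\operatorname{Re}(\varphi B(\hat y,\hat y))$, which is pointwise at least $\chi(\varphi)\operatorname{Re}B(\hat y,\hat y)$. □

**Lemma 2.3** *Let $g=\zeta P/Q$, where $P,Q$ are real polynomials with $\deg P\le m$, $\deg Q\le m+1$, $Q(0)=1$, $P(0)\neq0$ and $P(1)=Q(1)\ne0$. Then there are constant parameters, with $\theta_n=0$, for which (1.4) gives $w=g*f$, where $f_n=h-KFw_n$.*

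*Proof* Put $\lambda=P(1)$ and define $\beta_j,\gamma_j$ by
$$P/\lambda=1+(1-\zeta)\sum_{j=1}^m\beta_j\zeta^{j-1},\qquad Q-\zeta P=(1-\zeta)\Big(1-\sum_{j=1}^m\gamma_j\zeta^j\Big).$$
These parameters are nondegenerate because $P(0)P(1)\ne0$. Now (1.4) reads $\hat w=P\hat z/\lambda$ and $(Q-\zeta P)\hat z=\lambda\zeta(\hat f-\hat w)$. Hence $Q\hat z=\lambda\zeta\hat f$ and $\hat w=g\hat f$. □

A finite or infinite strictly lower triangular matrix $G$ is said to be of *order $d$* if $w=Gf$ can be computed by
$$x_0=0,\qquad x_{n+1}=A_nx_n+b_nf_n,\qquad w_n=c_nx_n, \tag{2.2}$$
with *real* $d\times d$ matrices $A_n$, columns $b_n$ and rows $c_n$ (cf. [6]). For $t\in\mathbb C$ put
$$G_t=(I+tG)^{-1}G .$$
This matrix is computed by (2.2) with $A_n-tb_nc_n$ in place of $A_n$, and $(G_s)_t=G_{s+t}$. Order $d$ is preserved by taking leading sections, by conjugating with a positive diagonal matrix, and by passing to $G_t$ for real $t$.

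With $x_n=(z_n,\dots,z_{n-m})$, algorithm (1.4) takes the form $w=Gf$, where $f_n=h-KFw_n$ and $G$ is of order $m+1$. The subdiagonal entries of $G$ are $\lambda_n(1+\beta_{n+1,1})\ne0$, with $\beta_{n+1,1}=0$ if $m=0$.

**Lemma 2.4** *For every positive definite Hermitian matrix $V$ there are a real invertible $T$ and a real skew-symmetric $Z$ such that $\|Z\|<1$ and $T^{\mathsf T}VT=(I+iZ)(I-iZ)^{-1}$.*

*Proof* Let $\Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. A real congruence makes the real part of $V$ the identity. A further orthogonal one makes $V$ block diagonal, with blocks $1$ or $I+is\Omega$, where $|s|<1$. Write $s=2z/(1+z^2)$ with $|z|<1$. Then
$$(I+iz\Omega)(I-iz\Omega)^{-1}=\frac{1+z^2}{1-z^2}(I+is\Omega),$$
so it remains to rescale each block. □

For $0<\sigma<R$ define
$$r_1=R,\qquad r_{j+1}=R-\frac{\sigma^2}{R+r_j}. \tag{2.3}$$
By induction, $0<r_j\le R$, and $r_j$ is continuous and strictly increasing in $R$.

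**Lemma 2.5** *Let $(a_k)_{k\ge0}$ be a real square-summable sequence with $a_0a_k\le0$ for some $k\le d$. Then*
$$\Phi(a):=\sum_{k\ge0}\big(R(a_k^2+a_{k+1}^2)-2\sigma a_ka_{k+1}\big)\ge r_da_0^2 .$$

*Proof* All terms are nonnegative. If $a_0a_1\le0$, the first term is at least $Ra_0^2\ge r_da_0^2$. This covers $d=1$. Otherwise $k\ge2$ and $a_1a_k\le0$, so induction on $d$ gives
$$\Phi(a)\ge R(a_0^2+a_1^2)-2\sigma a_0a_1+r_{d-1}a_1^2 .$$
The minimum of the right side over $a_1$ is $r_da_0^2$. □

## 3 Main results

We first construct the algorithm. Its idea is to fit a chain of $d$ tangent discs into the sector $\{\chi>0\}$.

**Lemma 3.1** *Let $d\ge1$, $0<\kappa<\Lambda^d-1$ and $\omega=(1+\kappa)^{1/d}$. For $0<\epsilon<1$ put*
$$g(\zeta)=\frac1\kappa\sum_{j=1}^d(\omega^j-\omega^{j-1})\frac{\epsilon^j\zeta}{1+\epsilon^j-\zeta},\qquad\psi=1+\kappa g .$$
*There is $\delta>0$, independent of $\epsilon$, with the following property. For every sufficiently small $\epsilon$ there is $\rho\in(1,1+\epsilon^d)$ such that*
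$$\chi(\psi(\zeta))\ge\delta\quad\text{and}\quad|(1-\zeta)g(\zeta)|\le2\epsilon\qquad(|\zeta|\le\rho).$$

*Proof* Since $\omega<\Lambda$, the number $3\delta:=\frac{\omega+1}2-\frac{\omega-1}{2\cos\alpha}$ is positive. We have $\chi\ge3\delta$ on each closed disc with diameter $[\omega^{l-1},\omega^l]$, $l\ge1$.

Let $|\zeta|\le1$, $s=1-\zeta$ and $p_j=\epsilon^j/(\epsilon^j+s)$. As $\operatorname{Re}s\ge0$, we have $|p_j-\frac12|\le\frac12$ and $|sp_j|\le\epsilon^j$. The number $g(\zeta)$ is a convex combination of the numbers $\zeta p_j=p_j-sp_j$. In particular, $|sg(\zeta)|\le\epsilon$.

Let $l$ be the least $j\in\{1,\dots,d-1\}$ with $|s|>\epsilon^{j+1/2}$, and let $l=d$ if there is none. Then $|1-p_j|\le\sqrt\epsilon$ for $j<l$, and $|p_j|\le\sqrt\epsilon$ for $j>l$. So $\psi(\zeta)$ is within $2\kappa\sqrt\epsilon$ of $\omega^{l-1}+(\omega^l-\omega^{l-1})p_l$, which lies in the $l$th disc. For small $\epsilon$, it follows that $\chi(\psi)\ge2\delta$ on $|\zeta|\le1$. Continuity gives $\rho$. □

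The Taylor coefficients $g_j$ of $g$ are positive for $j\ge1$, have sum $1$, and are $O((1+\epsilon^d)^{-j})$.

**Theorem 3.2** *Let $m\ge0$ and $0<\kappa<\kappa_m(\alpha)$. There are constant parameters, depending only on $m,\alpha,\kappa$, for which (1.4) solves every triple in $\mathcal H(\alpha,\kappa)$ and is stable on it. Moreover, $\|w_n-u^*\|=O(\rho^{-n})$ for some $\rho>1$, where $u^*$ is the limit.*

*Proof* Take $g,\psi,\delta,\rho$ from Lemma 3.1 with $d=m+1$, and take the parameters from Lemma 2.3. About $F$ we use only that it is $L$-Lipschitz and that
$$[Fu-Fu']^2\le\kappa\langle u-u',Fu-Fu'\rangle. \tag{3.1}$$

For any two sequences $w,w'$ in $E$ put $x=w-w'$, $y=Fw-Fw'$ and $e=x+K(g*y)$. By (3.1),
$$\langle K(\psi*y)_n,y_n\rangle=[y_n]^2+\kappa\langle e_n-x_n,y_n\rangle\le\kappa L\|e_n\|\|x_n\| .$$
Lemma 2.2 and (2.1) now give
$$\delta[y]_N^2\le\kappa L\|e\|_N\|x\|_N,\qquad \|x\|_N\le\|e\|_N+C_1[y]_N .$$
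Hence, with $C_2$ independent of $N$ and of the two sequences,
$$\|x\|_N\le C_2\|e\|_N. \tag{3.2}$$

Apply this to the runs with data $h$ and $h'$. Then $e_n=(g_1+\dots+g_n)(h-h')$, so $\|e\|_N\le\rho^N(1-\rho^{-2})^{-1/2}\|h-h'\|$. Since $\rho^N\|x_N\|\le\|x\|_N$, stability follows.

Next apply (3.2) to the sequences $(w_{n+1})$ and $(w_n)$ from one run. Then $e_n=g_{n+1}(h-KF0)$, and $\|e\|_N$ is bounded in $N$. So $\|w_{n+1}-w_n\|=O(\rho^{-n})$, and $w_n$ tends to some $u^*$ at this rate. Passing to the limit in $w=g*f$ gives $u^*=h-KFu^*$. □

The next lemma is the key to both lower bounds. Matrix norms are Euclidean operator norms.

**Lemma 3.3** *Let $G$ be a finite matrix of order $d$, and let $0<\sigma<R$. If $\|G_{i\sigma}\|<1/R$, then $\|G\|\le1/r_d$.*

*Proof* Index $G$ by $0,\dots,N$, and consider the complex recursion
$$x_{k+1}=(A_k-i\sigma b_kc_k)x_k+b_kf_k .$$
By hypothesis, for $x_0=0$ and small $\varepsilon>0$, the Hermitian form
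$$\sum_{k=0}^N\big(R|c_kx_k|^2-R^{-1}|f_k|^2\big)+\varepsilon\sum_{k=0}^{N+1}|x_k|^2$$
is negative definite in $f$.

For $0\le n\le N+1$, start the recursion at $x_n=v$, keep only the terms with $k\ge n$, and let $V_n(v)$ be the maximum over $f_n,\dots,f_N$. The part that is quadratic in $f$ is a restriction of the form above, so the maximum exists and is a Hermitian form in $v$. Taking $f=0$ shows that $V_n(v)\ge\varepsilon|v|^2$. By construction,
$$V_{n+1}\big((A_n-i\sigma b_nc_n)v+b_nf\big)+R|c_nv|^2\le V_n(v)+R^{-1}|f|^2. \tag{3.3}$$
A real change of coordinates at each time does not alter $G$. By Lemma 2.4, we may therefore assume that $V_n(v)=v^*S_nv$ with $S_n=(I+iZ_n)(I-iZ_n)^{-1}$.

Fix $n$. Write $A,b,c,S,Z$ for the data at time $n$, and $S',Z'$ for those at time $n+1$. In (3.3), use the inequality $x^*S'x\ge2\operatorname{Re}v'^*x-v'^*S'^{-1}v'$ and optimize over $f$. For all $v,v'\in\mathbb C^d$ we obtain
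$$2\operatorname{Re}v'^*(A-i\sigma bc)v+R|cv|^2+R|v'^*b|^2\le v^*Sv+v'^*S'^{-1}v'. \tag{3.4}$$

Let $\xi,\xi'\in\mathbb R^d$, and put
$$\xi_k=Z^k\xi,\qquad\xi'_k=Z'^k\xi',\qquad\eta_k=c\xi_k,\qquad\eta'_k=b^{\mathsf T}\xi'_k .$$
Take $v=(I-iZ)\xi_k=\xi_k-i\xi_{k+1}$ and $v'=(I+iZ')\xi_k'=\xi'_k+i\xi'_{k+1}$. Since $iZ$ and $iZ'$ are Hermitian and $A,b,c$ are real,
$$\begin{aligned}
v^*Sv&=|\xi_k|^2-|\xi_{k+1}|^2,\\
v'^*S'^{-1}v'&=|\xi'_k|^2-|\xi'_{k+1}|^2,\\
\operatorname{Re}v'^*Av&=\xi_k'^{\mathsf T}A\xi_k-\xi_{k+1}'^{\mathsf T}A\xi_{k+1},\\
\operatorname{Re}(-i\sigma\,v'^*b\,cv)&=-\sigma(\eta_k\eta'_{k+1}+\eta'_k\eta_{k+1}).
\end{aligned}$$
Sum (3.4) over $k\ge0$. The first three expressions telescope, and all terms decay geometrically. Thus
$$2\xi'^{\mathsf T}A\xi+\Phi(\eta_0,\eta'_1,\eta_2,\eta_3',\dots)+\Phi(\eta'_0,\eta_1,\eta'_2,\eta_3,\dots)\le|\xi|^2+|\xi'|^2. \tag{3.5}$$

The dimension enters now. The characteristic polynomial of a real skew-symmetric $d\times d$ matrix has the form $X^{d-2p}\prod_{j\le p}(X^2+s_j^2)$ with real $s_j$. By the Cayley–Hamilton theorem, a nontrivial nonnegative combination of $\eta_d,\eta_{d-2},\dots$ vanishes. The same holds for $\eta'_d,\eta'_{d-2},\dots$.

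In each of the two interlaced sequences in (3.5), the entries with indices $d,d-2,\dots$ all come from $\eta$ or all come from $\eta'$. Their products with the initial entry therefore cannot all be positive. Lemma 2.5 applies and gives
$$2\xi'^{\mathsf T}A\xi+r_d(c\xi)^2+r_d(b^{\mathsf T}\xi')^2\le|\xi|^2+|\xi'|^2 .$$

For real $f$, take $\xi'=A\xi+bf$ and use $2f\,b^{\mathsf T}\xi'\le r_d(b^{\mathsf T}\xi')^2+f^2/r_d$. This yields
$$|A\xi+bf|^2+r_d(c\xi)^2\le|\xi|^2+f^2/r_d .$$
Summing along (2.2) gives $r_d|Gf|^2\le|f|^2/r_d$ for all real vectors $f$. As $G$ is real, $\|G\|\le1/r_d$. □

We now describe the test equations. Regard a complex Hilbert space as a real one, identify it with its dual, and put
$$K=(1+i\tan\alpha)I,\qquad F=\tfrac\kappa2(I+Y),\qquad Y\text{ nonexpansive}. \tag{3.6}$$
Then $[v]=\|v\|$, inequality (1.1) holds, and $F$ is $1/\kappa$-cocoercive. So the triple belongs to $\mathcal H(\alpha,\kappa)$. Set
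$$\ell=\tfrac\kappa2,\qquad\sigma=\ell\tan\alpha,\qquad t_0=\ell+i\sigma,\qquad R=|t_0|=\ell\sec\alpha,$$
so that $KF=t_0(I+Y)$. Recursion (2.3) becomes $r_{j+1}=(Rr_j+\ell^2)/(R+r_j)$, which gives $(r_j+\ell)/(r_j-\ell)=\Lambda^j$. Consequently,
$$r:=r_{m+1}=\ell+\frac{\kappa}{\kappa_m(\alpha)}. \tag{3.7}$$

If $E=\mathbb C$ and $Y$ is multiplication by a number of modulus at most $1$, then $KF$ is multiplication by an arbitrary point $t$ of the disc $\Delta=\{|t-t_0|\le R\}$. We call these the *planar equations*. The interval $(0,\kappa)$ lies in the interior of $\Delta$. For a planar equation, $w_n=q_n(t)h$, where
$$q_n(t)=(G_t\mathbf 1)_n,\qquad\mathbf 1=(1,1,\dots)^{\mathsf T}.$$
Here $q_0=0$ and, by nondegeneracy, $q_n$ is a polynomial of degree exactly $n-1$ for $n\ge1$. The algorithm solves all planar equations if and only if
$$q_n(t)\to\frac1{1+t}\qquad(t\in\Delta). \tag{3.8}$$

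**Theorem 3.4** *If $\kappa\ge\kappa_m(\alpha)$, then every algorithm (1.4) with constant parameters fails to solve some planar equation in $\mathcal H(\alpha,\kappa)$.*

*Proof* Assume (3.8). The matrix $G_t$ is Toeplitz with a rational symbol $g^{(t)}$, and the numbers $q_n(t)$ are the partial sums of its Taylor coefficients. For $t\in\Delta$ these coefficients tend to zero, so $g^{(t)}$ has no pole in $|\zeta|\le1$.

We have $g^{(t)}=g^{(t_0)}/(1+(t-t_0)g^{(t_0)})$. If $|g^{(t_0)}(\zeta)|\ge1/R$ for some $|\zeta|\le1$, then $t=t_0-1/g^{(t_0)}(\zeta)$ lies in $\Delta$ and $g^{(t)}$ has a pole at $\zeta$. Hence $\max_{|\zeta|\le1}|g^{(t_0)}|<1/R'$ for some $R'>R$.

All leading sections of $G_{t_0}=(G_\ell)_{i\sigma}$ thus have norm less than $1/R'$. By Lemma 3.3 with $R'$ in place of $R$, all leading sections of $G_\ell$ have norm at most $1/r'$, for some $r'>r$. Testing them on $\mathbf 1$ gives
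$$\frac1{1+\ell}=\lim_{N\to\infty}\frac1{N+1}\sum_{n\le N}q_n(\ell)\le\frac1{r'}<\frac1r .$$
By (3.7), this means that $\kappa<\kappa_m(\alpha)$. □

**Theorem 3.5** *Let $\kappa>\kappa_m(\alpha)$, and let the nondegenerate parameters in (1.4) vary arbitrarily with $n$. If the algorithm solves all planar equations in $\mathcal H(\alpha,\kappa)$, then there is a triple in $\mathcal H(\alpha,\kappa)$ with $E=\ell_2$ on which it is not stable.*

*Proof* Assume (3.8), and suppose that the algorithm is stable on every triple (3.6) on complex $\ell_2$. Given $h\in\ell_2$ and sequences $w,y$ in $\ell_2$, call $(h,w,y)$ *admissible* if
$$w=G(\mathbf 1h-t_0w-t_0y),\qquad\|y_n\|\le\|w_n\|\quad(n\ge0).$$
The first condition is equivalent to $w=G_{t_0}(\mathbf 1h-t_0y)$. By induction, $\|w_n\|\le C_n\|h\|$, where $C_n$ does not depend on $(h,w,y)$.

*Step 1. There is $C$ such that $\sup_n\|w_n\|\le C\|h\|$ whenever $(h,w,y)$ is admissible.*

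Otherwise there are admissible $(h^j,w^j,y^j)$ with $\|h^j\|=2^{-j}$ and $\sup_n\|w^j_n\|\ge j$. Their orthogonal direct sum exists because of the bounds $C_n$. It gives an admissible $(h,w,y)$ with $\sup_n\|w_n\|=\infty$.

The functions $q_n$ and $1/(1+t)$ are pairwise distinct rational functions. Choose $t_1\in(0,\kappa)$ outside the countable set where two of them agree, and put $a_n=q_n(t_1)$. By (3.8),
$$\delta_n:=\inf_{k\ne n}|a_n-a_k|>0 .$$
Write $t_1=t_0(1+\mu)$ with $|\mu|<1$. Choose $s_n>0$ such that $s_n\|w_n\|\le\frac12\delta_n\sqrt{1-|\mu|^2}$, and define on a subset of $\mathbb C\oplus\ell_2$
$$Y(a_n,sw_n)=(\mu a_n,sy_n),\qquad n\ge0,\quad0\le s\le s_n .$$
For fixed $n$, this is well defined and nonexpansive because $\|y_n\|\le\|w_n\|$. For two points with indices $n\ne k$, the squared distance between their images is at most
$$|\mu|^2|a_n-a_k|^2+(s_n\|w_n\|+s_k\|w_k\|)^2\le|a_n-a_k|^2 .$$

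Extend $Y$ by Lemma 2.1, and consider (3.6) on $\mathbb C\oplus\ell_2\cong\ell_2$. For $0\le s\le\min_{k\le n}s_k$, induction shows that the run with right-hand side $(1,sh)$ has $n$th point $(a_n,sw_n)$. The Lipschitz constant at step $n$ is therefore at least $\|w_n\|/\|h\|$. This contradicts stability.

*Step 2. Construction of weights.*

Fix $N\ge1$. For scalars $(h,y_0,\dots,y_{N-1})\in\mathbb C^{N+1}$, define $w_0,\dots,w_N$ by $w=G_{t_0}(\mathbf 1h-t_0y)$. Consider the Hermitian forms
$$H_n=|w_n|^2-|y_n|^2\quad(n<N),\qquad H_N=|w_N|^2-(C+1)^2|h|^2 .$$
We claim that no positive semidefinite $X$ of trace one has $\operatorname{tr}(H_nX)\ge0$ for all $n\le N$. Writing such an $X$ as a sum of rank-one matrices would give vectors $h,y_0,\dots,y_{N-1}$, not all zero, with $\|y_n\|\le\|w_n\|$ for $n<N$ and $\|w_N\|\ge(C+1)\|h\|$. Continue them by $y_n=0$ for $n\ge N$. Step 1 forces $h=0$, and then all $w_n$ and $y_n$ vanish, a contradiction.

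The compact convex set of vectors $(\operatorname{tr}(H_nX))_{n\le N}$ can thus be strictly separated from the nonnegative orthant. So $\sum\tau_nH_n$ is negative definite for some $\tau_n\ge0$. After a small perturbation and a rescaling, all $\tau_n$ are positive and $\tau_N=1$.

Use the norm $|x|_\tau^2=\sum_{n\le N}\tau_n|x_n|^2$ and the leading sections of size $N+1$. Taking first $h=0$ and then $y=0$, we obtain
$$\|G_{t_0}\|_\tau<1/R,\qquad|G_{t_0}\mathbf 1|_\tau\le C+1 .$$

*Step 3. Analytic continuation.*

Apply Lemma 3.3 to the conjugate of $G_\ell$ by $\operatorname{diag}(\sqrt{\tau_n})$. It gives $\|G_\ell\|_\tau\le1/r$. Since
$$G_t=(I+(t-\ell)G_\ell)^{-1}(I+i\sigma G_\ell)G_{t_0},$$
we get
$$|q_N(t)|\le|G_t\mathbf 1|_\tau\le\frac{(r+\sigma)(C+1)}{r-|t-\ell|}\qquad(|t-\ell|<r).$$
This bound does not depend on $N$. By Montel's theorem, a subsequence of $(q_N)$ converges on the disc $|t-\ell|<r$ to a holomorphic function $q$. By (3.8), $(1+t)q(t)=1$ on $(0,\kappa)$, and hence on the whole disc. But (3.7) gives $r>\ell+1$, so the disc contains $t=-1$. This is a contradiction. □

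*Remark 1* If the $\beta_{n,j}$ are bounded, convergence and stability of $(z_n)$ imply the same properties of $(w_n)$. Both negative results then hold for $(z_n)$ as well. In particular, apply (1.3) directly to $u+KFu-h$, with any parameters in $(0,1)$. It cannot be convergent and stable on all Hilbert space triples in $\mathcal H(\alpha,\kappa)$ once
$$\kappa>\kappa_1(\alpha)=\frac{4\cos\alpha}{(1-\cos\alpha)^2}.$$

*Remark 2* We do not know whether an unstable algorithm with variable parameters can solve the whole class beyond the threshold. The case $\kappa=\kappa_m(\alpha)$ is also left open for variable parameters. The lower bounds concern abstract maps $F$, as in [4]. We make no such claim for the subclass of scalar superposition operators.

## 4 Applications

### 4.1 Application to monotone Lipschitz nonlinearities

For constant parameters, dropping cocoercivity changes the required number of inertial terms by at most an amount depending on $\alpha$.

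**Theorem 4.1** *Let $M\ge1$. Let $m^*$ be the least $m$ for which some algorithm (1.4) with constant parameters solves every triple such that $K$ satisfies (1.1), $F$ is monotone and $L$-Lipschitz, and $L\|K\|\le M$. Then*
$$\frac{\log(1+M\cos\alpha)}{\log\Lambda}-1<m^*\le\frac{\log M}{\log\Lambda}+1 .$$

*Proof* In (3.6), $\|K\|=\sec\alpha$ and $F$ is $\kappa$-Lipschitz. So the lower bound follows from Theorem 3.4 with $\kappa=M\cos\alpha$.

For the upper bound, let $M<\Lambda^m$ and choose $\kappa$ with $M<1+\kappa<\Lambda^m$. We first check that (1.2) has a solution. By the contraction principle, $T=(I+(1+\kappa)^{-1}KF)^{-1}$ exists and is Lipschitz. Put $\tilde F=\frac\kappa{1+\kappa}FT$. Since $I=T+\kappa^{-1}K\tilde F$ and $F$ is monotone, the Lipschitz map $\tilde F$ satisfies (3.1). The proof of Theorem 3.2 gives $\tilde u$ with $\tilde u+K\tilde F\tilde u=h$, and then $u^*=T\tilde u$ solves (1.2).

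Fix $\vartheta$ with $M/(1+\kappa)<\vartheta<1$. Take $g,\psi,\delta,\rho$ from Lemma 3.1 with $d=m$, and with $\epsilon$ so small that
$$\frac{(1+\epsilon)M}{1+\kappa}\le\vartheta,\qquad\frac{2\epsilon c_\alpha^2M}{1-\vartheta}\le\frac\delta2 .$$
By Lemma 2.3, the function $\tilde g=(\zeta+\kappa g)/(1+\kappa)$ is realized with $m$ inertial terms. For this algorithm put $x_n=w_n-u^*$ and $y_n=Fw_n-Fu^*$. Then
$$x=e-K(\tilde g*y),\qquad e_n=-\Big(\sum_{j>n}\tilde g_j\Big)u^* .$$
Below, $C$ denotes constants independent of $N$. We have $\|e\|_N\le C$, and Lemma 2.2 gives $\|x\|_N+\|y\|_N\le C(1+[y]_N)$.

Write $\nabla x=(1-\zeta)*x$. The Lipschitz condition gives $\|\nabla y\|_N\le L\|\nabla x\|_N$. Applying $\nabla$ to the equation for $x$, and using $|(1-\zeta)g|\le2\epsilon$, we find
$$\|\nabla x\|_N\le C+\vartheta\|\nabla x\|_N+2\epsilon c_\alpha\|K\|^{1/2}[y]_N .$$
By (2.1) and the choice of $\epsilon$, it follows that $c_\alpha[\nabla y]_N\le C+\frac\delta2[y]_N$.

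Finally, $(1+\kappa)\tilde g=\psi-(1-\zeta)$ and $\langle x_n,y_n\rangle\ge0$. Lemma 2.2 therefore yields
$$\delta[y]_N^2\le c_\alpha[\nabla y]_N[y]_N+(1+\kappa)\|e\|_N\|y\|_N\le\tfrac\delta2[y]_N^2+C(1+[y]_N).$$
So $[y]_N$ and $\|x\|_N$ are bounded in $N$, and $\|w_n-u^*\|=O(\rho^{-n})$. □

### 4.2 Application to sectorial triangular matrices

**Theorem 4.2** *Let $0<\phi<\pi/2$. Let $T$ be a finite real matrix such that $T-I$ is strictly lower triangular of order $d$ and $|\arg x^*Tx|\le\phi$ whenever $x$ is a complex vector with $x^*Tx\ne0$. Then*
$$\|T\|\le\Big(\frac{1+\sin\phi}{1-\sin\phi}\Big)^d .$$
*No smaller constant is valid for all matrix sizes.*

*Proof* Take $\alpha=\pi/2-\phi$, so that the asserted bound is $\Lambda^d$. Take $\kappa=2$, so that $\ell=1$ and $t_0=1+i\tan\alpha$, and write $T=I+2G$. The sector condition gives
$$|x+t_0Gx|^2-|t_0Gx|^2=\operatorname{Re}(t_0\,x^*Tx)\ge0,$$
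that is, $\|G_{t_0}\|\le1/R$. Apply Lemma 3.3 to $G_1$ with $R'\in(\sigma,R)$ in place of $R$, and let $R'\uparrow R$. We get $\|G_1\|\le1/r_d$, which says that $r_d|Tx-x|\le|Tx+x|$. Hence $\|T\|\le(r_d+1)/(r_d-1)=\Lambda^d$.

For sharpness, take any $\kappa<\Lambda^d-1$. The Toeplitz sections of the function $\psi$ in Lemma 3.1 satisfy the hypotheses, and their norms tend to $\psi(1)=1+\kappa$. □

## 5 Numerical illustration

Table 1 lists rounded values of the formula for $\kappa_m(\alpha)$.

**Table 1** The threshold for $m$ inertial terms

| $\alpha$ | $m=0$ | $m=1$ | $m=2$ | $m=3$ |
|---|---|---|---|---|
| $\pi/4$ | 4.83 | 32.97 | 196.99 | 1153.00 |
| $\pi/3$ | 2 | 8 | 26 | 80 |
| $4\pi/9$ | 0.42 | 1.02 | 1.86 | 3.07 |

*Example 1* Let $\alpha=\pi/3$ and $\kappa=9$. Two inertial terms with constant parameters solve the whole class stably, in every Banach space. With one inertial term, no prescribed nondegenerate parameters do so. For $\kappa=1000$ the least number of terms is six, because $3^6-1<1000<3^7-1$.

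## 6 Conclusions

For an angle-bounded linear $K$ and a cocoercive $F$, inertia can replace the auxiliary sequence, the duality map and the geometric assumptions of [4], but each additional inertial term multiplies the threshold for $1+\kappa$ by exactly $\cot^2(\alpha/2)$. Constant parameters cover every $\kappa$ below the threshold. Prescribed variable parameters, including a Tikhonov term, cannot go beyond it while keeping the iterates uniformly Lipschitz in the data. In particular, no fixed number of inertial terms gives a stable, convergent algorithm (1.4) for all $\kappa$.
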